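# UNBIASED ESTIMATING EQUATIONS ARE MINIMUM SCORE EQUATIONS ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid and Lauritzen showed that minimising a proper scoring rule over a parametric family leads to an unbiased estimating equation. We prove a converse that needs no integrability condition and allows any number of parameters. In a regular family, every unbiased estimating equation with finite variance and nonsingular sensitivity is, at almost every parameter value, the equation of one bounded, strictly proper scoring rule. The global minimiser of the empirical score is consistent everywhere, and has the prescribed influence function almost everywhere.

We also determine when the estimating function itself, with no matrix multiplier, is such a gradient. As applications, every quasi-score has a quasi-likelihood almost everywhere, and a bounded scoring rule can be fully efficient almost everywhere. An example shows that the exceptional null set in the converse cannot be removed.

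## 1. Introduction

Let $\mathcal Q=\{Q_\theta:\theta\in\Theta\}$ be a family of distributions on an outcome space $\mathcal X$, with $\Theta$ open in $\mathbb R^k$. For a scoring rule $S(x,Q)$ we use the following terms.

**Expected score:** $S(P,Q):=\mathrm E_{X\sim P}S(X,Q)$

**Propriety:** $S(P,Q)\ge S(P,P)$; it is *strict* if equality forces $Q=P$

**Minimum score estimator:** $\hat\theta_n:=\arg\min_{\theta\in\Theta}\sum_{i=1}^nS(X_i,Q_\theta)$

**Score gradient:** $s(x,\theta):=\nabla_\theta S(x,Q_\theta)$

A decision problem produces a proper rule when the quote $Q$ is charged the loss of a Bayes act against $Q$. According to Dawid and Lauritzen [4, Theorem 2.1], the equation $\sum_is(X_i,\theta)=0$ is then unbiased. This fact underlies minimum score inference [5]. We ask how much more propriety implies.

For one parameter, a suitably oriented estimating function can be integrated to a loss [16]. For several parameters, smooth losses must obey an integrability condition [7, Corollary 3.3], which often fails. Thus a quasi-score need not have a quasi-likelihood [11, Chapter 9], and Li and McCullagh [10] restore integrability by changing the estimating function. In semiparametric models the same obstruction can make the best loss less efficient than the best estimating equation [6].

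We show that, within a parametric family, the obstruction can be confined to a null set of parameter values. Off that set, unbiasedness is the only restriction on a nondegenerate estimating equation, and the usual asymptotic theory holds.

The underlying analytic idea is that of Alberti's Lusin theorem for gradients [1] and its almost-everywhere versions [12, 8]. We also borrow Nash's splitting of a metric into rank-one pieces [14]. Those results supply neither propriety nor any control of the empirical minimiser, and these are the two things we have to add.

## 2. Minimum score estimation

Let $\mathcal X$ be a separable metric space and $\mathcal P$ the set of all Borel distributions on it. Let $V$ be the space of bounded continuous functions and $W$ that of finite signed measures, paired by $\langle\sigma,v\rangle:=\int v\,d\sigma$. The supremum and total variation norms are both written $\|\cdot\|$, and $\|\cdot\|_\theta$ is the norm of $L^2(Q_\theta)$. The norm of a vector of functions is that of its Euclidean length. Symmetric matrices are ordered as quadratic forms.

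Throughout we impose three *Regularity Assumptions*:

(i) The map $\theta\mapsto Q_\theta\in W$ is $C^2$, and $\partial_1Q_\theta,\dots,\partial_kQ_\theta$ are linearly independent.

(ii) The $Q_\theta$ have the same null sets, and the likelihood score $\ell(\cdot,\theta):=d(\nabla Q_\theta)/dQ_\theta$ lies in $L^2(Q_\theta)$. We fix a jointly Borel version of it.

(iii) If $Q_{\theta_n}\to Q_\theta$ weakly, then $\theta_n\to\theta$.

An *estimating function* is a Borel map $\psi:\mathcal X\times\Theta\to\mathbb R^k$ with $\|\psi(\cdot,\theta)\|_\theta<\infty$ for all $\theta$. It is *unbiased* if $\mathrm E_\theta\psi(X,\theta)=0$ for all $\theta$. Its *sensitivity* is
$$J_\psi(\theta):=-\mathrm E_\theta\{\psi(X,\theta)\,\ell(X,\theta)^T\}.$$
For a sufficiently smooth unbiased $\psi$ this is the expected Jacobian matrix.

We first add a second conclusion to the theorem of [4]. For twice differentiable scores it is familiar, $J_s$ being the expected Hessian [5]. One derivative at one point is enough.

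**Theorem 2.1.** *Let $S$ be proper, with $S(x,Q_t)$ bounded for $x\in\mathcal X$ and $t$ near $\theta$. Suppose $t\mapsto S(\cdot,Q_t)$ is differentiable at $\theta$ in $L^2(Q_\theta)$, with gradient $s$. Then $\mathrm E_\theta s=0$, and $J_s(\theta)$ is symmetric and non-negative definite.*

*Proof.* Write $u_t:=S(\cdot,Q_t)$. As in [4], $\langle Q_\theta,u_t\rangle$ is least at $t=\theta$, where its gradient is $\mathrm E_\theta s$. So $\mathrm E_\theta s=0$.

Take a closed polygon $z_0,\dots,z_p=z_0$ in $\mathbb R^k$, and put $t_r:=\theta+\rho z_r$. Summing the inequalities $\langle Q_{t_{r-1}},u_{t_r}-u_{t_{r-1}}\rangle\ge0$ and rearranging gives
$$\sum_{r=1}^p\langle Q_{t_{r-1}}-Q_{t_r},\,u_{t_r}-u_\theta\rangle\ge0.$$
Here $Q_{t_{r-1}}-Q_{t_r}=\rho(z_{r-1}-z_r)\cdot\nabla Q_\theta+\rho^2\sigma_r+o(\rho^2)$, with $\sigma_r\ll Q_\theta$ by (ii). By bounded convergence, $\langle\sigma_r,u_{t_r}-u_\theta\rangle\to0$. Dividing by $\rho^2$ and letting $\rho\to0$, we get
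$$\sum_r z_r^TJ_s(z_r-z_{r-1})\ge0.$$
The polygon $0,z,0$ gives $z^TJ_sz\ge0$. Subdividing the boundary of a coordinate square, in each orientation, gives $\oint z^TJ_s\,dz=0$, which is symmetry. □

To state the converse we need a reference rule. Fix a bounded continuous map $\Phi$ from $\mathcal X$ to a separable Hilbert space such that, with $m(P):=\int\Phi\,dP$, convergence $m(P_n)\to m(P)$ implies $P_n\to P$ weakly. One may take $\Phi=(2^{-i}\phi_i)_{i\ge1}$, for a convergence-determining sequence $(\phi_i)$ in the unit ball of $V$. The kernel score [3]
$$S_0(x,Q):=|\Phi(x)-m(Q)|^2$$
is bounded and strictly proper. Put
$$m_\theta:=m(Q_\theta),\qquad d_0(\theta,t):=|m_\theta-m_t|^2,\qquad G_{il}(\theta):=2(\partial_im_\theta,\partial_lm_\theta).$$
The linear extension of $m$ is injective on signed measures of mass zero, so $G>0$ by (i). With $z=\theta-t$ we have, locally uniformly,
$$d_0(\theta,t)=\tfrac12z^TG(t)z+o(|z|^2).\tag{1}$$
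By (iii), for compact $K\subset\Theta$ and $\rho>0$,
$$\inf\{d_0(\theta,t):\theta\in K\text{ or }t\in K,\ |\theta-t|\ge\rho\}>0.\tag{2}$$

Fix any probability measure $\pi$ on $\Theta$, for example one equivalent to Lebesgue measure. Fix also $\omega:(0,1]\to[1,\infty)$ with $\omega(\gamma)\to\infty$, however slowly, as $\gamma\to0$. Below, $\hat\theta_n$ is any estimator that minimises the empirical score over $\Theta$ whenever the minimum is attained. Statements at $\theta$ refer to independent sampling from $Q_\theta$.

**Theorem 2.2.** *Let $\psi$ be an unbiased estimating function whose sensitivity $J$ is continuous and symmetric, and satisfies, for some constant $c>0$,*
$$c^{-1}G\le J\le cG.\tag{3}$$
*Then there is a bounded, strictly proper scoring rule $S$ on $\mathcal P$, with $S(x,Q_\theta)$ continuous in $(x,\theta)$, having the following properties.*

(a) *For $\pi$-almost every $\theta$, the gradient $s(x,\theta)$ exists both for $Q_\theta$-almost every $x$ and in $L^2(Q_\theta)$, and $J_s(\theta)>0$. Moreover, with $\bar s_n:=n^{-1}\sum_is(X_i,\theta)$,*
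$$\hat\theta_n-\theta=-J_s^{-1}\bar s_n+o_P(n^{-1/2}),\tag{4}$$
$$2\sum_{i=1}^n\{S(X_i,Q_\theta)-S(X_i,Q_{\hat\theta_n})\}=n\,\bar s_n^TJ_s^{-1}\bar s_n+o_P(1).\tag{5}$$

(b) *For $\pi$-almost every $\theta$, $s(\cdot,\theta)=\psi(\cdot,\theta)$ almost surely.*

(c) *For every $\theta$, $\hat\theta_n\to\theta$ almost surely, and $\hat\theta_n-\theta=O_P\{n^{-1/2}\omega(n^{-1/2})\}$. If $\|P-Q_\theta\|\le\gamma$, every minimiser of $t\mapsto S(P,Q_t)$ is within $O\{\gamma\,\omega(\gamma)\}$ of $\theta$ as $\gamma\to0$.*

*Alternatively, given $\varepsilon>0$, we can choose $S$ so that* (a) *and* (c) *hold at every $\theta$, while* (b) *holds outside a set of $\pi$-measure at most $\varepsilon$.*

The proof occupies §§ 3 and 4.

On a relatively compact open part of $\Theta$, condition (3) asks only that $J>0$. There, for $\psi$ with continuous nonsingular sensitivity, the two theorems give an exact characterisation: *$\psi$ is Lebesgue-almost everywhere the $L^2$ gradient of a bounded proper scoring rule if and only if it is almost everywhere unbiased and $J_\psi$ is symmetric and positive definite.*

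An estimating equation is unaltered when $\psi$ is multiplied by a nonsingular matrix function of $\theta$. For equations, therefore, continuity, symmetry and (3) can all be dropped.

**Corollary 2.3.** *Let $\psi$ be any unbiased estimating function with nonsingular sensitivity. There is a bounded, strictly proper scoring rule satisfying* (c) *such that, for $\pi$-almost every $\theta$,*
$$s=GJ_\psi^{-1}\psi,\qquad \hat\theta_n-\theta=-J_\psi^{-1}\,\frac1n\sum_{i=1}^n\psi(X_i,\theta)+o_P(n^{-1/2}).$$

*Proof.* The estimating function $GJ_\psi^{-1}\psi$ is unbiased and has sensitivity $G$. □

2.1. **Efficiency and calibration.** Corollary 2.3 realises every Borel influence function, that is, every estimating function $\varphi$ with $\mathrm E_\theta\varphi=0$ and $\mathrm E_\theta\varphi\ell^T=I$. This covers bounded-influence equations such as those of [9], whether or not they are integrable.

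Taking $\psi=\ell$ gives a bounded rule whose estimator attains the information bound almost everywhere, and which is stable under contamination by (c). Efficient and stable estimators of other kinds are known [2]. This one minimises a sum of fixed bounded losses, with no tuning to the sample size. For efficiency within a class of smooth rules, see [13].

Score ratio statistics ordinarily need adjustment [5]. Let $\Sigma_\psi:=\mathrm E_\theta\psi\psi^T$, for $\psi$ as in Corollary 2.3, and suppose that the Godambe information $J_\psi^T\Sigma_\psi^{-1}J_\psi$ is continuous and satisfies (3). This matrix is both the sensitivity and the variance of $J_\psi^T\Sigma_\psi^{-1}\psi$. Applying Theorem 2.2 to that function makes the unadjusted statistic (5) asymptotically $\chi^2_k$ at almost every $\theta$.

2.2. **Quasi-likelihood.** Let $\Theta$ be bounded. On a neighbourhood of its closure, let the mean $\mu(\theta)\in\mathbb R^p$ be an injective $C^2$ function whose Jacobian $D$ has rank $k$, and let the dispersion matrix $\Sigma(\theta)$ be continuous and positive definite. The negative quasi-score is
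$$\psi(x,\theta)=-D^T\Sigma^{-1}\{x-\mu(\theta)\}.$$

Enclose the closure of $\mu(\Theta)$ in the interior of a simplex, and let $Q_\theta$ be the distribution on the vertices with mean $\mu(\theta)$. This family is regular, and $J_\psi=D^T\Sigma^{-1}D$ satisfies (3). Apply Theorem 2.2, and extend each $S(\cdot,Q_\theta)$ affinely from the vertices to $\mathbb R^p$.

The resulting loss has gradient $\psi(x,\theta)$ for all $x$ at almost every $\theta$. Under any distribution with mean $\mu(\theta)$, its expectation is uniquely minimised at $\theta$. So every such $\Sigma$ has a quasi-likelihood almost everywhere. By comparison, the construction of [4, § 2.1] requires $\Sigma^{-1}$ to be a Hessian in $\mu$.

2.3. **The exceptional set.** Let $\mathcal X$ be the vertex set of a tetrahedron in $\mathbb R^3$ with the origin in its interior. For $\theta$ in a small disc about $0$, let $Q_\theta$ have mean $(\theta_1,\theta_2,0)$, and put
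$$\psi(x,\theta):=(\theta_1-x_1+\theta_2x_3,\ \ \theta_2-x_2-\theta_1x_3)^T.$$
This polynomial estimating function is unbiased, with $J_\psi=I$.

**Proposition 2.4.** *Suppose a real-valued proper scoring rule has $s=A(\theta)\psi$, with $A(\theta)$ nonsingular, for Lebesgue-almost every $\theta$. Then the set of $\theta$ at which $s$ exists is of the first category.*

*Proof.* Write $u_t:=S(\cdot,Q_t)=b_0(t)+\sum_{i=1}^3b_i(t)x_i$. Each point of differentiability lies, for some integer $r$, in the set
$$\{t:\|u_{t'}-u_t\|\le r|t'-t|\text{ whenever }|t'-t|<1/r\}.$$
If the conclusion fails, one of these sets is dense in a disc of diameter less than $1/r$. By the triangle inequality, $u$ is Lipschitz on that disc.

Comparing coefficients gives $\partial_ib_l=-A_{il}$ for $l=1,2$, and $\nabla b_3=t_1\nabla b_2-t_2\nabla b_1$, almost everywhere. So the Lipschitz function $b_3-t_1b_2+t_2b_1$ has gradient $(-b_2,b_1)$. Equality of its weak mixed derivatives yields $\operatorname{tr}A=0$ almost everywhere on the disc. But $A=J_s$ is symmetric and non-negative definite, by Theorem 2.1. Hence $A=0$, a contradiction. □

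Thus the null set in (b) is needed, and the two versions of Theorem 2.2 cannot be combined.

## 3. Construction of the scoring rule

Rescale $\Phi$, and choose $\lambda>3$, so that
$$3G\le J<\lambda G.\tag{6}$$
We start from $\lambda S_0$ and add small, rapidly oscillating corrections. Each one moves the gradient close to $\psi$ on most of $\Theta$, while keeping the sensitivity above $J$ everywhere.

3.1. **Fields.** A *field* assigns a function $u_t$ on $\mathcal X$ to each $t\in\Theta$. We write $\psi_t:=\psi(\cdot,t)$, and likewise $\ell_t$.

- A field is *simple* if it is a finite sum of terms $\chi(t)v$, with $\chi\in C_c^1(\Theta)$ and $v\in V$.
- It is *normal* if $u_t\in L^2(Q_t)$, $\langle Q_t,u_t\rangle=0$ and $\langle\nabla Q_t,u_t\rangle=0$ for all $t$.
- It is *balanced* if it is $C^1$ as a map into $V$, and $\langle Q_t,\nabla u_t\rangle=0$ for all $t$.

Define
$$d_u(\theta,t):=\langle Q_\theta,u_t-u_\theta\rangle,\qquad J[u]_{il}(t):=-\langle\partial_lQ_t,\partial_iu_t\rangle.$$
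For balanced $u$ we have
$$\nabla\langle Q_t,u_t\rangle=\langle\nabla Q_t,u_t\rangle.\tag{7}$$
Differentiating (7) shows that the continuous matrix $J[u]$ is symmetric. Integrating $\langle Q_\theta,\nabla u_y\rangle=\langle Q_\theta-Q_y,\nabla u_y\rangle$ along the segment from $y=\theta$ to $y=t$ gives, locally uniformly,
$$d_u(\theta,t)=\tfrac12z^TJ[u]\,z+o(|z|^2)\qquad(z=\theta-t),\tag{8}$$
with $J[u]$ evaluated at $t$.

We shall need a vector $e=(e_1,\dots,e_k)$ of $C^1$ fields in $V$, taking values in a finite-dimensional space over each compact set, such that
$$\langle Q_t,e_{i,t}\rangle=0,\qquad\langle\partial_lQ_t,e_{i,t}\rangle=\delta_{il}.$$
Near any point, (i) provides $v_1,\dots,v_k\in V$ for which the matrix $(\langle\partial_lQ_t,v_i\rangle)$ is invertible. Applying its inverse to $(v_i-\langle Q_t,v_i\rangle)_i$ gives $e$ locally. A locally finite smooth partition of unity then gives $e$ on $\Theta$.

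**Lemma 3.1.** *For any jointly Borel normal field $\nu$ there is a sequence of simple normal fields $f^{(p)}$ with $\|f^{(p)}_t-\nu_t\|_t\to0$ for $\pi$-almost every $t$.*

*Proof.* The field $\nu$ is square integrable for the finite measure $(1+\|\nu_t\|_t^2)^{-1}\pi(dt)Q_t(dx)$. Simple fields are dense in the corresponding $L^2$ space, since the indicator of a product of open sets is a bounded pointwise limit of them. Passing to a subsequence, we obtain simple fields with the stated convergence.

Now apply the map
$$f_t\mapsto f_t-\langle Q_t,f_t\rangle-\langle\nabla Q_t,f_t\rangle\cdot e_t.$$
It takes simple fields to simple normal fields. For each $t$ it fixes $\nu_t$, and by (ii) it is continuous on $L^2(Q_t)$. □

3.2. **One correction.** We measure the error of a balanced field $u$ by
$$\Delta_u(t):=\kappa(t)\,\|\psi_t-\nabla u_t\|_t,\qquad \kappa(t):=(1+\sqrt k)(1+\|e_t\|_t\|\ell_t\|_t).$$
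Put $N:=k(2^k+1)$.

**Lemma 3.2.** *Let $u$ be balanced with $J[u]>J$, and let $\delta,\eta>0$. There are finitely many unit vectors $\xi_a\in\mathbb R^k$, functions $0\le\chi_a\in C_c^\infty(\Theta)$ and simple fields $g_a$ such that:*

(a) *each $g_a-\chi_a\,\xi_a\cdot e$ is normal, and at each $t$ at most $N$ of the $g_{a,t}$ are non-zero;*

(b) $C':=\sum_a\chi_a\xi_a\xi_a^T<J[u]-J$ *everywhere;*

(c) *outside a set of $\pi$-measure at most $\eta$,*
$$\kappa(t)\Big\|\psi_t-\nabla u_t-\sum_a\xi_ag_{a,t}\Big\|_t\le\delta,\qquad \Gamma(t):=\sum_a\|g_{a,t}\|_t\le\Delta_u(t)+\delta.$$

*Proof.* Put $r:=\psi-\nabla u$ and $C:=J[u]-J$. Then $\mathrm E_tr=0$ and $\mathrm E_tr\ell^T=C$. Hence $r=Ce+\nu$, where the components of $\nu$ are normal. Since $\operatorname{tr}C\le\|r\|_t\|\ell\|_t$ and $\|Ce\|_t\le\|e\|_t\operatorname{tr}C$, we have
$$\|e_t\|_t\operatorname{tr}C(t)+\sum_i\|\nu_{i,t}\|_t\le\Delta_u(t).\tag{9}$$

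Fix a compact $K\subset\Theta$ and $0<\alpha<1$. Take a smooth partition of unity $(\phi_b)$ attached to a fine cubic lattice, with at most $2^k$ members non-zero at any point. Keep the members whose support meets $K$, choose $t_b\in\operatorname{supp}\phi_b$, and set
$$C':=(1-\alpha)\sum_b\phi_b\,C(t_b).$$
As $C$ is continuous and positive definite, a sufficiently fine lattice gives $C'<C$ everywhere and $C'\ge(1-\alpha)^2C$ on $K$.

Diagonalising each $C(t_b)$ expresses $C'$ as in (b), with at most $k2^k$ non-zero terms at any point. For these terms put $g_a:=\chi_a\,\xi_a\cdot e$. Then $\sum\xi_ag_a=C'e$ and $\sum\|g_a\|_t\le\|e\|_t\operatorname{tr}C$.

Add $k$ further terms, in which $\xi_a$ is the $i$th coordinate vector, $\chi_a=0$, and $g_a$ approximates $\nu_i$ as in Lemma 3.1. Properties (a) and (b) hold. Finally let $K$ exhaust $\Theta$, let $\alpha\to0$, and let the approximations to $\nu$ converge. All the errors tend to zero $\pi$-almost everywhere, and so in $\pi$-measure. With (9) this gives (c). □

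**Lemma 3.3.** *Let $u$ be balanced, and let $\xi_a,\chi_a,g_a$ satisfy* (a) *and* (b) *of Lemma 3.2. Suppose $d_u\ge\beta d_0$, and let $0<\beta'<\beta\le2$ and $0<\eta<1$. There are a constant $B$ and a finite-dimensional space $V'\subset V$ with the following property. For every sufficiently small $\tau>0$ there is a simple balanced field $U$, with values in $V'$ and $\|U_t\|\le B\tau$, such that:*

(a) $J[u+U]>J$ *and* $d_{u+U}\ge\beta'd_0$;

(b) $\|\nabla U_t-\sum_a\xi_ag_{a,t}\|\le B\tau$ *outside a set of $\pi$-measure at most $\eta$;*

(c) *for all $\theta,t$ we can write $U_t-U_\theta=\sum_ac_ag_{a,\theta}+R$, where $|c_a|\le(2N/\eta)|t-\theta|$, $R\in V'$ and $\|R\|\le B\tau|t-\theta|$.*

*Proof.* Choose a smooth function $q$ of period 1, with $0\le q\le2N/\eta$ and $\int_0^1q=1$, vanishing outside an interval of length $\eta/N$ in each period. Since $1-q$ has mean zero, there is a periodic $w_0$ with $w_0''=1-q$. For a phase $y_0\in[0,1]$ put $w(y):=\tau^2w_0(y_0+y/\tau)$. Then
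$$w=O(\tau^2),\qquad w'=O(\tau),\qquad w''\le1,\qquad|w''|\le2N/\eta.$$
Here and below, implied constants do not depend on $\tau$ or $y_0$. Define
$$U_t:=\sum_a\Big[w'(\xi_a\cdot t)\,g_{a,t}+w(\xi_a\cdot t)\{\chi_a(t)+\nabla\chi_a(t)\cdot e_t\}\Big],$$
$$h(t):=\sum_a\chi_a(t)\,w(\xi_a\cdot t).$$
Let $V'$ be spanned by the values of the fields multiplying $w'$ and $w$, and let $K$ be a compact set containing their supports. Neither depends on $\tau$.

The field $U$ is simple and $\|U_t\|=O(\tau)$. Property (c) holds with $c_a=w'(\xi_a\cdot t)-w'(\xi_a\cdot\theta)$, because simple fields are bounded and Lipschitz. Also
$$\langle Q_t,U_t\rangle=h(t),\qquad\langle\nabla Q_t,U_t\rangle=\nabla h(t),\tag{10}$$
so $U$ is balanced. Uniformly in $t$, and in the norm of $V$,
$$\nabla U_t=\sum_aw''(\xi_a\cdot t)\,\xi_ag_{a,t}+O(\tau).\tag{11}$$

For fixed $t$, consider the phases for which $w''(\xi_a\cdot t)\ne1$ for some $a$ with $g_{a,t}\ne0$. They have measure at most $N\cdot\eta/N=\eta$. By Fubini's theorem, some phase makes the set of such $t$ have $\pi$-measure at most $\eta$. We use that phase, and (b) follows from (11).

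Since $w''\le1$ and $\chi_a\ge0$, (11) also gives
$$J[u+U]=J[u]-\sum_aw''(\xi_a\cdot t)\chi_a\xi_a\xi_a^T+O(\tau)\ \ge\ J[u]-C'-O(\tau)I.$$
For small $\tau$ this exceeds $J$ on $K$, by compactness. Outside $K$ nothing has changed.

It remains to bound $d_{u+U}=d_u+d_U$. We may suppose that $\theta$ or $t$ is in $K$, since otherwise $d_U=0$. For small $z=\theta-t$, (10) and Taylor's formula for $Q$ give
$$d_U(\theta,t)=h(t)+z\cdot\nabla h(t)-h(\theta)+O(\tau|z|^2).$$
Moreover $\nabla^2h\le C'+O(\tau)I$. Together with (8), this yields
$$d_{u+U}(\theta,t)\ge\tfrac12z^T(J[u]-C')z-o(|z|^2)-O(\tau|z|^2),$$
where the $o(|z|^2)$ term does not depend on $\tau$. Now $J[u]-C'>J\ge3G$. By (1), there is therefore a $\rho>0$ such that $d_{u+U}\ge2d_0$ for $|z|\le\rho$ and all small $\tau$.

For $|z|\ge\rho$, $d_0$ is bounded away from zero by (2), while $d_U=O(\tau)$. So $d_{u+U}\ge\beta'd_0$ there too, once $\tau$ is small. □

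3.3. **Iteration.** Fix $0<\varepsilon<1$. The field $u^0_t:=\lambda S_0(\cdot,Q_t)$ is balanced, with $J[u^0]=\lambda G>J$ and $d_{u^0}\ge2d_0$. For $j\ge1$ apply Lemmas 3.2 and 3.3 to $u^{j-1}$, with
$$\delta=4^{-j},\qquad\eta=\varepsilon2^{-j}/3,\qquad\beta=1+2^{1-j},\qquad\beta'=1+2^{-j}.$$
Denote the resulting objects by $\Gamma_j,B_j,V_j,\tau_j,U^j$, and put $u^j:=u^{j-1}+U^j$ and $M_j:=2N/\eta=6N2^j/\varepsilon$.

Choose a basis $(v_{jr})_r$ of $V_j$, scaled so that every element of the unit ball has coordinates in $[-1,1]$. Put $b_j:=1+\sum_r\|v_{jr}\|$. We take $\tau_j$ so small that $\kappa B_j\tau_j\le4^{-j}$ outside a set of $\pi$-measure at most $\eta$, and also
$$b_jB_j\tau_j\le2^{-j},\tag{12}$$
$$b_j\|U^j_t-U^j_\theta\|\le2^{-j}\omega(\gamma)\,(|t-\theta|+\gamma)\qquad(\theta,t\in\Theta,\ 0<\gamma\le1).\tag{13}$$
To see that (13) can be achieved, note that its left side is at most $B'\min(|t-\theta|,\tau_j)$, with $B'$ independent of $\tau_j$. This settles all $\gamma$ with $\omega(\gamma)\ge2^jB'$. The remaining $\gamma$ are bounded away from zero, and a small $\tau_j$ deals with them.

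Let $F_j$ be the union of the three exceptional sets at step $j$. Then $\pi(F_j)\le\varepsilon2^{-j}$, and
$$\Delta_{u^j}\le2\cdot4^{-j}\ \text{ off }F_j,\qquad\Gamma_j\le9\cdot4^{-j}\ \text{ off }F_{j-1}\cup F_j\quad(j\ge2).\tag{14}$$
The first bound also holds for $j=1$. Call $\theta$ *good* if
$$\sum_jM_j\Gamma_j(\theta)<\infty.$$
By the Borel–Cantelli lemma and (14), $\pi$-almost every $\theta$ is good and satisfies
$$\|\nabla u^j_\theta-\psi_\theta\|_\theta\to0.\tag{15}$$

For the alternative version of Theorem 2.2 we make one change at each step $j\ge2$. The function $\Gamma_j$ is continuous, so there is a smooth $\zeta_j:\Theta\to[0,1]$ equal to 1 where $\Gamma_j\le9\cdot4^{-j}$ and to 0 where $\Gamma_j\ge10\cdot4^{-j}$. Multiply all the $\chi_a$ and $g_a$ by $\zeta_j$ before applying Lemma 3.3; its hypotheses are preserved. The new $\Gamma_j$ is at most $10\cdot4^{-j}$ everywhere, so every $\theta$ is good. If $\theta\notin\bigcup_jF_j$, induction on $j$ shows that $\zeta_j(\theta)=1$ and that (14) holds at $\theta$. So (15) holds outside a set of $\pi$-measure at most $\varepsilon$.

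3.4. **The decision problem.** In either version, (12) shows that $U^\infty:=\sum_jU^j$ converges uniformly. It is continuous, and its range is totally bounded in $V$. The field $u:=u^0+U^\infty$ satisfies
$$d_u\ge d_0.\tag{16}$$

Let the action space $\mathcal A$ be the closure of $\{(m_t,|m_t|^2,U^\infty_t):t\in\Theta\}$, using the weak topology in the first coordinate and the norm topology in the last. Define the loss by
$$L\{x,(m,r,v)\}:=(\lambda-\tfrac12)\{|\Phi(x)|^2-2(\Phi(x),m)+r\}+v(x).$$
The space $\mathcal A$ is compact and every expected loss is continuous on it. So each $P\in\mathcal P$ has a Bayes act $a_P$.

The act indexed by $t$ has loss $u_t-\frac12S_0(\cdot,Q_t)$. By (16) it is Bayes against $Q_t$, and we select it as $a_{Q_t}$. Set
$$S(x,Q):=L(x,a_Q)+\tfrac12S_0(x,Q).$$
This is the sum of a proper and a strictly proper rule, so it is strictly proper. It is bounded, and $S(\cdot,Q_t)=u_t$ is jointly continuous.

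## 4. Behaviour of the estimator

Fix $\theta$, and let $\widehat P_n$ be the empirical distribution. Let $Z$ denote either the point mass at $X\sim Q_\theta$, or one of the random measures $Z_n:=n^{1/2}(\widehat P_n-Q_\theta)$. Writing $\|\cdot\|_2$ for the root mean square, we have $\|\langle Z,v\rangle\|_2\le\|v\|_\theta$ in each case. Put
$$Y_0:=\Big|\int\Phi\,dZ\Big|+|Z(\mathcal X)|,\qquad Y_j:=\sup\{|\langle Z,v\rangle|:v\in V_j,\ \|v\|\le1\}.$$
Then $\|Y_0\|_2\le1+\sup|\Phi|$ and $\|Y_j\|_2\le b_j$, whichever $Z$ is used.

**Lemma 4.1.** *Let $\theta$ be good. Then $\nabla u^j_\theta$ converges, almost surely and in $L^2(Q_\theta)$, to a limit $s$. The quantity*
$$\Omega(\rho):=\sup_{0<|z|\le\rho}\frac{|\langle Z,\,u_{\theta+z}-u_\theta-z\cdot s\rangle|}{|z|}$$
*satisfies $\|\Omega(\rho)\|_2\to0$ as $\rho\to0$, uniformly over the choices of $Z$.*

*Proof.* By Lemma 3.3(c), $|\langle Z,U^j_t-U^j_\theta\rangle|\le T_j|t-\theta|$, where
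$$T_j:=M_j\sum_a|\langle Z,g_{a,\theta}\rangle|+B_j\tau_jY_j$$
and the $g_a$ are those of step $j$. By (12), $\|T_j\|_2\le M_j\Gamma_j(\theta)+2^{-j}$, which is summable. Letting $t\to\theta$ gives $|\langle Z,\nabla U^j_\theta\rangle|\le T_j$. Taking $Z$ to be the point mass proves the convergence to $s$.

Let $\Omega_j(\rho)$ be the analogue of $\Omega(\rho)$ for $U^j$ and its own gradient, and $\Omega_0(\rho)$ that for $u^0$. Almost surely $\Omega\le\sum_{j\ge0}\Omega_j$. Since $U^j$ is differentiable in $V_j$, and $m_t$ is differentiable in norm, we have $\Omega_j(\rho)\le\epsilon_j(\rho)Y_j$, with non-random $\epsilon_j(\rho)\to0$ for each $j$. Also $\Omega_j\le2T_j$ for $j\ge1$. The result follows from Minkowski's inequality and dominated convergence for series. □

When $Z$ is the point mass, $\Omega(\rho)$ is monotone in $\rho$, so it tends to zero almost surely as well as in mean square. Thus $s$ is the gradient of $S(x,Q_t)$ at $\theta$ in both the required senses. Theorem 2.1 applies to it, and (15) gives part (b) of Theorem 2.2.

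**Lemma 4.2.** *At a good $\theta$ we have $d_u(\theta,\theta+z)=\frac12z^TJ_sz+o(|z|^2)$, and $J_s\ge G(\theta)$.*

*Proof.* Put $H(t):=\langle Q_t,u_t\rangle$ and $p(t):=\langle\nabla Q_t,u_t\rangle$. Passing to the limit in (7) shows that $H$ is $C^1$, with gradient $p$. Let $\Xi:=\langle\nabla^2Q_\theta,u_\theta\rangle$. By continuity of $u$ in $V$ and its differentiability in $L^2(Q_\theta)$,
$$\begin{aligned}p(\theta+z)-p(\theta)&=\langle\nabla Q_{\theta+z}-\nabla Q_\theta,u_{\theta+z}\rangle+\langle\nabla Q_\theta,u_{\theta+z}-u_\theta\rangle\\&=(\Xi-J_s)z+o(|z|).\end{aligned}$$
With $t=\theta+z$, it follows that
$$H(t)-H(\theta)-z\cdot p(t)=-\tfrac12z^T(\Xi-J_s)z+o(|z|^2).$$
Expanding $Q_\theta$ about $t$ gives
$$\langle Q_\theta,u_t\rangle=H(t)-z\cdot p(t)+\tfrac12z^T\Xi z+o(|z|^2).$$
Subtracting $H(\theta)$ proves the expansion. The inequality follows from (1) and (16). □

*Proof of Theorem 2.2, part* (c). Let $\theta$ be arbitrary. The strong law in Hilbert space and the total boundedness of the range of $U^\infty$ give
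$$\sup_t|\langle\widehat P_n-Q_\theta,u_t\rangle|\to0\quad\text{almost surely}.$$
Take any small closed ball about $\theta$. By (2) and (16), the empirical score at every point outside the ball eventually exceeds that at $\theta$. By continuity the minimum is then attained, and only in the ball. So $\hat\theta_n\to\theta$ almost surely.

For the rates, write $P=Q_\theta+\gamma Z$. Either $P=\widehat P_n$, $\gamma=n^{-1/2}$ and $Z=Z_n$, or else $Z$ is non-random with $\|Z\|\le1$. The bounds on the $Y_j$ hold in both cases. By (13), for $t$ near $\theta$,
$$|\langle Z,u_t-u_\theta\rangle|\le Y(|t-\theta|+\gamma),\qquad Y:=c_1Y_0+\omega(\gamma)\sum_{j\ge1}2^{-j}Y_j/b_j,$$
where $c_1$ is a constant. Thus $\|Y\|_2=O\{\omega(\gamma)\}$.

A minimiser $t$ of $S(P,Q_t)$ is eventually near $\theta$. In the first case this was just proved. In the second it follows from (2), since $d_0(\theta,t)\le2\gamma\sup_y\|u_y\|$. Then (1) and (16) give
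$$c_2|t-\theta|^2\le\gamma Y(|t-\theta|+\gamma)$$
for some $c_2>0$. Hence $|t-\theta|\le\gamma(1+2Y/c_2)$, as required. □

*Proof of Theorem 2.2, part* (a). Let $\theta$ be good. Only (4) and (5) remain, and we use the standard quadratic comparison [15]. Put $\Lambda_n(z):=\langle\widehat P_n,u_{\theta+z}-u_\theta\rangle$. By Lemmas 4.1 and 4.2, for any random $z_n\to0$ in probability,
$$\Lambda_n(z_n)=\tfrac12z_n^TJ_sz_n+z_n\cdot\bar s_n+o_P(|z_n|^2+n^{-1/2}|z_n|).\tag{17}$$
Also $\bar s_n=O_P(n^{-1/2})$, because $s$ is unbiased with finite variance.

Take $z_n=\hat\theta_n-\theta$. With probability tending to one $\Lambda_n(z_n)\le0$, so (17) gives $z_n=O_P(n^{-1/2})$. Now compare with $z_n^*:=-J_s^{-1}\bar s_n$. With probability tending to one,
$$0\ge\Lambda_n(z_n)-\Lambda_n(z_n^*)=\tfrac12(z_n-z_n^*)^TJ_s(z_n-z_n^*)+o_P(n^{-1}).$$
This proves (4). Substituting (4) in (17) gives (5). □

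The rule constructed here depends on $\mathcal Q$, and its agreement with $\psi$ is asserted only along $\mathcal Q$. There is thus no conflict with the semiparametric efficiency gap of [6]. The minimiser may itself fall in the exceptional set, so it is asymptotically equivalent to a well-behaved root of $\sum_i\psi(X_i,\theta)=0$ without having to be one.

Two questions remain. Proposition 2.4 concerns the gradient, and does not decide whether a non-differentiable rule could give its estimator a prescribed smooth influence function at every $\theta$. It would also be useful to know whether assumption (i) can be weakened to differentiability in quadratic mean.
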